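\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Gradient Methods Can Misclassify\\ Every Unseen Example at Every Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilson et al.\ (2017) gave a separable least-squares problem on which full-batch AdaGrad, RMSProp, and Adam have test error near one half, while gradient descent makes no errors. Later work found that such gaps can depend on the batch size, the step-size schedule, and the stability constant $\epsilon$. We construct a distribution in $\R^d$ with constant margin on which, for $\epsilon=0$, every adaptive iterate that fits $n$ training examples has test error at least $1-n/(d-1)$. This holds for every loss, batch size, schedule, momentum, and stopping time. Every non-adaptive iterate that fits the same examples has test error zero. For $\epsilon>0$ and margin $\gamma$, we determine the worst-case error of the best tuning of AdaGrad that fits the data, where tuning includes the weighting of examples. Up to absolute constants it is $\min\{1,D/n\}$, with $D=\min\{d,\gamma^{-2}+(\gamma\epsilon)^{-1}\}$. A second construction drops the requirement that the data be fit. On it, training the hidden layer of a two-layer network with $\epsilon=0$ never corrects the prediction on any unseen example, at any width and from any initialization.
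\end{abstract}

\section{Introduction}

When many models fit the training data, the optimizer decides which one is learned. Wilson, Roelofs, Stern, Srebro, and Recht~\cite{Wilson} showed that AdaGrad~\cite{Adagrad}, RMSProp~\cite{RMSProp}, and Adam~\cite{Adam} can decide badly. In their example, which has $n$ points in $6n$ dimensions, these methods give all new points the same label, and stochastic gradient descent (SGD) classifies all new points correctly.

Their proof follows the trajectory in closed form. For this it needs full gradients, the squared loss, and a stability constant $\epsilon$ equal to zero. There are reasons to suspect that the conclusion depends on such choices. Adam has a different implicit bias with single examples than with full batches~\cite{Baek}. In a well-studied neural network model where large-batch Adam overfits, small-batch Adam generalizes~\cite{Tang}. And as $\epsilon$ grows, Adam turns into SGD with momentum~\cite{Choi}. Can a careful user therefore always tune the problem away?

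We give three answers. First, when $\epsilon=0$, no tuning of the batches, step sizes, momentum, or stopping time helps, and the error can be close to \emph{one}. On our distribution, the margin of an adaptive iterate on any unseen example is a negative multiple of its total margin on the training examples. For a non-adaptive iterate it is a positive multiple. The dimension is linear in the sample size, which is the best possible order. Second, we find how large $\epsilon$ must be. On problems with margin $\gamma$ in high dimension, the best tuning of AdaGrad needs a factor of order $1+\gamma/\epsilon$ more examples than the maximum-margin classifier. The same lower bound applies to Adam and RMSProp until the loss derivatives become small. Third, for the usual classification losses and in dimension of order $n^3$, the failure at $\epsilon=0$ occurs at every iteration, whether or not the data have been fit. In this form it extends to two-layer networks.

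\section{Background}

We observe examples $(x_1,y_1),\dots,(x_n,y_n)$ drawn independently from a distribution on $\R^d\times\{-1,1\}$. The \emph{margin} of a predictor $f$ on $(x,y)$ is $yf(x)$, and its test error $\err$ is the probability that the margin is not positive. Until Section~\ref{sec:nets}, predictors are linear, $f(x)=\ip{w}{x}$, and training starts from $w_0=0$. The loss $\ell$ is a function of the margin, and least squares is the case $\ell(u)=\frac12(1-u)^2$. We write $w(j)$ for the $j$th coordinate of $w$, and $[N]$ for $\{1,\dots,N\}$.

At step $t\geq1$, a method chooses a probability vector $p_t$ on the training set. Usually $p_t$ is uniform on a mini-batch. The method then computes the negative gradient
\begin{equation}\label{eq:grad}
g_t=\sum_{i=1}^n c_{ti}\,y_ix_i,\qquad c_{ti}=-p_{ti}\,\ell'\big(y_i\ip{\tilde w_t}{x_i}\big).
\end{equation}
Here $\tilde w_1=w_0$, and $\tilde w_t$ is the previous iterate or an extrapolation of it. At a kink of $\ell$, any value between the one-sided derivatives may be used. We call $g(j)=(g_1(j),\dots,g_t(j))$ the \emph{history} of coordinate $j$. The methods we study have the form
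\begin{equation}\label{eq:update}
w_t=\lambda_tw_{t-1}+u_t,\qquad u_t(j)=\frac{L_t(g(j))}{H_t(g(j))+\epsilon_t}.
\end{equation}
The scalar $\lambda_t\in[0,1]$ allows for decoupled weight decay, and $\epsilon_t\geq0$ is the stability constant. The map $L_t:\R^t\to\R$ is linear with non-negative coefficients, and accounts for step size and momentum. The map $H_t:\R^t\to[0,\infty)$ satisfies
\begin{equation}\label{eq:H}
H_t(a\xi)=|a|\,H_t(\xi)\ \text{ for } a\in\R,\qquad H_t(\xi)\leq H_t(\xi')\ \text{ if } |\xi|\leq|\xi'| \text{ entrywise}.
\end{equation}
We consider only runs that are well defined: a denominator in~\eqref{eq:update} may vanish only if its numerator does, and then the quotient is $0$. Table~\ref{tab:methods} lists the standard cases.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & $L_t(\xi)$ & $H_t(\xi)$\\
\midrule
SGD, heavy ball & $\alpha_t\sum_{r\le t}\beta_1^{t-r}\xi_r$ & $0$, with $\epsilon_t=1$\\[2pt]
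AdaGrad & $\alpha_t\xi_t$ & $(\sum_{r\le t}\xi_r^2)^{1/2}$\\[2pt]
RMSProp & $\alpha_t\xi_t$ & $R_t(\xi)$\\[2pt]
Adam, AdamW & $\alpha_t\frac{1-\beta_1}{1-\beta_1^t}\sum_{r\le t}\beta_1^{t-r}\xi_r$ & $R_t(\xi)/\sqrt{1-\beta_2^t}$\\[2pt]
AMSGrad & $\alpha_t(1-\beta_1)\sum_{r\le t}\beta_1^{t-r}\xi_r$ & $\max_{r\le t}R_r(\xi)$\\[2pt]
Sign descent & $\alpha_t\xi_t$ & $|\xi_t|$\\
\bottomrule
\end{tabular}
\caption{Instances of~\eqref{eq:update}, where $R_t(\xi)^2=(1-\beta_2)\sum_{r\le t}\beta_2^{t-r}\xi_r^2$.}
\label{tab:methods}
\end{table}

A run is \emph{non-adaptive} if $H_t=0$ and $\epsilon_t=1$ for all $t$. It is an \emph{undamped adaptive} run if $\epsilon_t=0$ for all $t$, as in~\cite{Wilson}. Our lower bounds hold separately for each run. Thus $p_t$, $L_t$, $H_t$, $\lambda_t$, and the stopping time may depend on the sample, on a validation set, or on the distribution itself. We require only that all coordinates use the same rule.

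\subsection{Related Work}

The closest result is that of Wilson et al.~\cite{Wilson}. From them we take the plan of placing the label in one feature and surrounding it with features tied to individual examples. Khoury~\cite{Khoury} corrected the constants in their minimum-norm solution and studied its robustness. Shah et al.~\cite{Shah} and Agarwal et al.~\cite{Agarwal} gave examples that favor adaptive methods, and the latter showed empirically that step-size schedules account for much of the difference between optimizers. Choi et al.~\cite{Choi} pointed out that the analysis in~\cite{Wilson} leaves out $\epsilon$, and that tuning $\epsilon$ changes empirical comparisons. Section~\ref{sec:eps} quantifies their point.

A second line of work describes limiting directions on separable data. Gradient descent approaches the Euclidean maximum-margin direction~\cite{Soudry}, and AdaGrad need not~\cite{Qian}. Undamped Adam maximizes the $\ell_\infty$ margin with full batches~\cite{Zhang}, but can behave differently with single examples~\cite{Baek}. With $\epsilon>0$, full-batch Adam eventually returns to the Euclidean direction~\cite{Wang}, and Fan and Szepesv\'ari~\cite{Fan} estimate how long this takes. These analyses place conditions on the step sizes and batches. We avoid such conditions by using constraints that every iterate satisfies.

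For two-layer networks, Zou et al.~\cite{Zou} separated full-batch Adam from gradient descent. In nearly the same model, Tang et al.~\cite{Tang} proved that Adam has test error at least $\frac12-o(1)$ with large batches and $o(1)$ with small ones. Our examples show that this benefit of small batches depends on the distribution.

Finally, Reddi et al.~\cite{Reddi} made Adam fail to optimize by using gradients that are usually small and occasionally large with the opposite sign. The features in Section~\ref{sec:invert} are skewed in the same way. In their example AdaGrad and AMSGrad succeed. In ours the failure is one of generalization, and these two methods share it.

\section{Perils that tuning does not remove}

With arbitrary batches and step sizes, we cannot expect a formula for the iterates. We use a weaker kind of information: \emph{each family of methods stays in a linear subspace determined by the training data.} We identify the two subspaces, and then design a problem on which, within each subspace, the training margins determine the test margins.

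\subsection{Non-adaptive methods}\label{sec:span}

In a non-adaptive run, $u_t$ is a linear combination of $g_1,\dots,g_t$. By~\eqref{eq:grad} and induction, $w_t$ lies in the span of the training inputs. This familiar fact is all we need about SGD and its momentum variants.

\subsection{Adaptive methods}

Undamped adaptive methods ignore the scale of each gradient coordinate, as Kingma and Ba~\cite{Adam} observed for Adam. We use this invariance in the following form.

\begin{lemma}\label{lem:copy}
Suppose that for some $a>0$, coordinates $j$ and $j'$ satisfy $x_i(j)=a\,x_i(j')$ for every training example. Then every undamped adaptive run has $w_t(j)=w_t(j')$ for all $t$. If $a=1$, the same holds for arbitrary $\epsilon_t$.
\end{lemma}

So a feature that looks like a faint copy of the label on the training set receives the same weight as the label itself.

\begin{proof}
By~\eqref{eq:grad}, $g(j)=a\,g(j')$. Both $L_t$ and $H_t$ are therefore larger by the factor $a$ at $j$ than at $j'$. If $\epsilon_t=0$ or $a=1$, this gives $u_t(j)=u_t(j')$. The claim follows by induction from $w_0=0$.
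\end{proof}

\subsection{Adaptivity can invert the labels}\label{sec:invert}

Fix an integer $N\geq2$ and a number $0<\gamma\leq\frac14$. For $k\in[N]$, define $z_k\in\R^{N+1}$, with coordinates $0,\dots,N$, by
\begin{equation}\label{eq:z}
z_k(j)=\begin{cases}
\gamma & j=0\\[2pt]
\frac{1}{4N}-\frac12 & j=k\\[2pt]
\frac{1}{4N} & \text{otherwise.}
\end{cases}
\end{equation}
To generate an example, draw a \emph{type} $k$ from a distribution $\pi$ on $[N]$, draw an independent uniform label $y$, and set $x=yz_k$. The margin of $w$ on this example is $\ip{w}{z_k}$, which depends only on the type. Feature $0$ is proportional to the label. Feature $j\geq1$ is a faint copy of the label except on type $j$, where it is large and has the wrong sign. A direct computation gives
\begin{equation}\label{eq:gram}
\ip{z_k}{z_l}=\kappa+\tfrac14\mathbf 1\{k=l\},\qquad \kappa=\gamma^2-\frac{3}{16N}.
\end{equation}
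In particular, the inputs lie in the unit ball, and the unit vector along coordinate $0$ separates them with margin $\gamma$.

Let $S\subseteq[N]$ be the set of types in the training set, let $s=|S|$, and let
\[
M(w)=\sum_{k\in S}\ip{w}{z_k}
\]
be the total training margin. We call the types outside $S$ \emph{unseen}.

\begin{lemma}\label{lem:identity}
Let $l$ be an unseen type.
\begin{enumerate}
\item[(a)] If $\kappa>0$ and $w$ is in the span of $\{z_k:k\in S\}$, then $\ip{w}{z_l}=4\kappa M(w)/(1+4\kappa s)$.
\item[(b)] If $w(j)$ has the same value $\omega$ for all $j\in[N]\setminus S$, then
\begin{equation}\label{eq:identity}
(2N-s)\ip{w}{z_l}=2N\Big(\gamma w(0)-\frac{\omega}{4}\Big)-M(w).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $w=\sum_{k\in S}b_kz_k$ and $b=\sum_kb_k$. By~\eqref{eq:gram}, $\ip{w}{z_l}=\kappa b$ and $M(w)=(\kappa s+\frac14)b$. Eliminating $b$ gives the claim.

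For (b), put $A=\gamma w(0)+\frac1{4N}\sum_{j=1}^Nw(j)$, so that $\ip{w}{z_k}=A-w(k)/2$ for every $k$. All unseen types then have the same margin $\tau=A-\omega/2$. Summing the margins of all $N$ types,
\[
M(w)+(N-s)\tau=NA-\frac12\sum_{j=1}^Nw(j)=NA-2N\big(A-\gamma w(0)\big)=2N\gamma w(0)-NA.
\]
Substituting $A=\tau+\omega/2$ gives~\eqref{eq:identity}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\geq5$, and take the distribution above with $N=d-1$, $\gamma=\frac14$, and $\pi$ uniform. Fix any training set of size $n\geq1$ and any loss. Let $w^{\mathrm{ada}}$ be any iterate of any undamped adaptive run, and let $w^{\mathrm{SGD}}$ be any iterate of any non-adaptive run. Then for every unseen type $l$,
\begin{equation}\label{eq:main}
\ip{w^{\mathrm{ada}}}{z_l}=-\frac{M(w^{\mathrm{ada}})}{2N-s}
\qquad\text{and}\qquad
\ip{w^{\mathrm{SGD}}}{z_l}=\frac{(N-3)\,M(w^{\mathrm{SGD}})}{4N+(N-3)s}.
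\end{equation}
If $w^{\mathrm{ada}}$ has zero training error, or merely $M(w^{\mathrm{ada}})>0$, then its margin on every unseen type is strictly negative, and
\[
\err(w^{\mathrm{ada}})\geq1-\frac{n}{d-1}.
\]
If $w^{\mathrm{SGD}}$ has zero training error, then $\err(w^{\mathrm{SGD}})=0$.
\end{theorem}

\begin{proof}
For every unseen $j$, all training examples satisfy $x_i(j)=x_i(0)/N$. Lemma~\ref{lem:copy} gives $w^{\mathrm{ada}}(j)=w^{\mathrm{ada}}(0)$. Thus Lemma~\ref{lem:identity}(b) applies with $\omega=w^{\mathrm{ada}}(0)$, and the first term on the right of~\eqref{eq:identity} vanishes because $\gamma=\frac14$. This proves the first identity. The second follows from Section~\ref{sec:span} and Lemma~\ref{lem:identity}(a), since $4\kappa=(N-3)/(4N)>0$.

Zero training error implies $M>0$. The unseen types have total probability $1-s/N\geq1-n/N$, which gives the bound for $w^{\mathrm{ada}}$. If $w^{\mathrm{SGD}}$ has zero training error, it is correct on the types in $S$ by assumption and on the others by~\eqref{eq:main}.
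\end{proof}

In the dimension $d=6n$ of~\cite{Wilson}, the error is at least $4/5$. It is at least $1-\delta$ once $d\geq1+n/\delta$. No construction can force a constant error with $d=o(n)$, since in that regime all linear classifiers with zero training error have vanishing test error with high probability~\cite{Blumer}. The first identity in~\eqref{eq:main} uses only the invariance of each update under positive rescaling of its history. It therefore also holds for sign descent with momentum, for Lion, and, by linearity, for averages of iterates.

The hypothesis $M(w)>0$ is mild. If $\ell$ is convex and $\ell'(0)<0$, then $\ell(u)\geq\ell(0)+\ell'(0)u$, so $M(w)>0$ as soon as the average loss over the types in $S$ falls below its initial value. For a run stopped during the first epoch, one may take the training set to be the examples used so far.

The hypothesis is also easy to attain. For least squares and $n<N$, the first full-batch step of undamped AdaGrad, RMSProp, or Adam is a positive multiple of $\sign(\sum_iy_ix_i)$. This vector equals $-1$ on $S$ and $1$ elsewhere, and it has margin $1-s/(2N)$ on every training example. With the right step size, one step thus reaches zero training loss.

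For batches of size one and a non-increasing loss, the error bound needs no hypothesis on $M$. Indeed, for $j\in[N]$ and unseen $l$, the histories then satisfy $g(l)\geq0$, $g(j)\leq g(l)$, and $|g(j)|\geq g(l)$ entrywise. Coordinate $l$ has a non-negative numerator, and coordinate $j$ has a numerator that is no larger and a denominator that is no smaller. Hence $u_t(j)\leq u_t(l)$ at every step, and $w_t(j)\leq\omega=w_t(0)$. It follows that $\ip{w_t}{z_l}\leq\omega/4+\omega/4-\omega/2=0$ for all $t$.

\section{The price of a small stability constant}\label{sec:eps}

A large $\epsilon$ makes an adaptive method behave like SGD, so Theorem~\ref{thm:main} cannot hold for all $\epsilon$. We now locate the transition. Unless stated otherwise, the loss in this section is non-increasing, differentiable at $0$, and scaled so that $\ell'(0)=-1$. The exponential loss, the hinge loss, and twice the logistic loss are examples.

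The size of $\epsilon_t$ is meaningful only in relation to the size of the gradients. Let $c_t=\sum_ic_{ti}$ be the batch average of $-\ell'$, so that $c_1=1$, and put $\sigma_t=H_t(c_1,\dots,c_t)$. We say that a run has \emph{damping at most $\epsilon$} if
\begin{equation}\label{eq:damping}
\epsilon_t\leq\epsilon\,\sigma_t\quad\text{at every step.}
\end{equation}
For AdaGrad, $\sigma_t\geq c_1=1$. Every run of AdaGrad with stability constant $\epsilon$ therefore has damping at most $\epsilon$, with or without momentum. For AMSGrad the corresponding bound is $\epsilon/\sqrt{1-\beta_2}$. For Adam, $\sigma_t^2$ is a weighted average of $c_1^2,\dots,c_t^2$, so the bound is $\epsilon/\min_tc_t$. For RMSProp it is larger than this by the factor $1/\sqrt{1-\beta_2}$. Some dependence on the loss derivatives is necessary for Adam, since with fixed $\epsilon>0$ it can eventually approach the maximum-margin direction~\cite{Wang}.

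Let $\mathcal P(d,\gamma)$ be the set of distributions on $\R^d\times\{-1,1\}$ for which there is a unit vector $w_\star$ such that, almost surely, $\|x\|_2\leq1$ and $y\ip{w_\star}{x}\geq\gamma$.

\begin{theorem}\label{thm:eps}
Let $d\geq3$, $n\geq1$, $0<\gamma\leq\frac18$, and $\epsilon>0$, and put
\[
D=\min\Big\{d,\ \frac1{\gamma^2}+\frac1{\gamma\epsilon}\Big\}.
\]
\begin{enumerate}
\item[(i)] There is a distribution in $\mathcal P(d,\gamma)$ with the following property. Suppose a procedure always returns an iterate $w$ that has zero training error and comes from a run with damping at most $\epsilon$. Then
\[
\E\,\err(w)\geq\frac1{300}\min\Big\{1,\frac{D}{n+1}\Big\}.
\]
If $D\geq18/\gamma^2$, every non-adaptive iterate with zero training error has zero test error on this distribution.
\item[(ii)] There is a rule for choosing the weights $p_1$ from the sample and $\epsilon$ such that, for every distribution in $\mathcal P(d,\gamma)$, the first iterate of AdaGrad or Adam with stability constant $\epsilon$ has zero training error and
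\[
\E\,\err(w_1)\leq\frac{5D}{n+1}.
\]
\end{enumerate}
\end{theorem}

For comparison, the maximum-margin classifier has expected error $O(\min\{d,\gamma^{-2}\}/n)$ on $\mathcal P(d,\gamma)$~\cite{Vapnik}. To match this guarantee in high dimension, AdaGrad needs $\epsilon$ at least of order $\gamma$. When $\epsilon\leq1/(\gamma d)$, we have $D=d$, and the best tuning needs order $d$ examples despite the margin. The role of part (ii) is to show that part (i) is sharp. Its weights solve a convex program, and we make no such claim for uniformly sampled batches.

\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{apx:upper}. Write $D_0=\gamma^{-2}+(\gamma\epsilon)^{-1}$, and note that $D_0\geq64$. Use the vectors~\eqref{eq:z}, padded with zeros to dimension $d$, with
\[
N=\min\{d-1,\lfloor D_0/32\rfloor\}\geq2.
\]
Since $d-2\geq d/3$, and $\lfloor a\rfloor-1\geq a/3$ for $a\geq2$, we have $N-1\geq D/96$.

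We first show that $w$ misclassifies every unseen type $l$. The history of coordinate $0$ is $\gamma c$ and that of coordinate $l$ is $c/(4N)$, where $c=(c_1,\dots,c_t)$. With $m_t=L_t(c)$, this gives
\begin{equation}\label{eq:two}
u_t(0)=\frac{\gamma m_t}{\gamma\sigma_t+\epsilon_t},\qquad u_t(l)=\frac{m_t}{\sigma_t+4N\epsilon_t}.
\end{equation}
We claim that $\gamma u_t(0)\leq u_t(l)/4$. If $\sigma_t=0$, then $\epsilon_t=0$ and both updates are zero. Otherwise, since the loss is non-increasing, $m_t\geq0$, and it suffices to show that
\[
4\gamma^2\sigma_t+16\gamma^2N\epsilon_t\leq\gamma\sigma_t+\epsilon_t.
\]
The first term is at most $\gamma\sigma_t/2$ because $\gamma\leq\frac18$. By the choice of $N$ and~\eqref{eq:damping}, the second satisfies
\[
16\gamma^2N\epsilon_t\leq\frac{\gamma^2D_0\epsilon_t}{2}=\frac{\epsilon_t}{2}+\frac{\gamma\epsilon_t}{2\epsilon}\leq\epsilon_t+\frac{\gamma\sigma_t}{2}.
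\]
This proves the claim. By Lemma~\ref{lem:copy} with $a=1$, the unseen coordinates of $w$ have a common value $\omega$. Induction on $t$ now gives $\gamma w(0)\leq\omega/4$. Since $M(w)>0$, identity~\eqref{eq:identity} yields $\ip{w}{z_l}<0$.

It remains to choose $\pi$. Give each of the types $2,\dots,N$ probability $\eta=1/\max\{n+1,N\}$, and give the rest to type $1$. Each of the former is unseen with probability $(1-\eta)^n\geq(1-\frac1{n+1})^n\geq1/e$. Therefore
\[
\E\,\err(w)\geq\frac{(N-1)\eta}{e}=\frac1e\min\Big\{\frac{N-1}{n+1},\frac{N-1}{N}\Big\}\geq\frac1{96e}\min\Big\{\frac D{n+1},1\Big\},
\]
and $96e<300$. Finally, if $D\geq18/\gamma^2$, then $N>D/96\geq3/(16\gamma^2)$, so $\kappa>0$. The statement about non-adaptive iterates follows from Lemma~\ref{lem:identity}(a).
\end{proof}

The squared loss is not monotone, but~\eqref{eq:two} still shows that Theorem~\ref{thm:main} tolerates a small positive $\epsilon$. Take $\gamma=\frac14$. Under~\eqref{eq:damping}, whatever the sign of $m_t$, we have $|u_t(0)-u_t(l)|\leq4N\epsilon|u_t(0)|$. By~\eqref{eq:identity}, every unseen type is then misclassified as long as
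\[
M(w_t)>2N^2\epsilon\sum_{r\leq t}|u_r(0)|.
\]
For AdaGrad on least squares, \eqref{eq:damping} holds automatically, and the sum is at most $\sum_{r\leq t}\alpha_r$.

\section{Two-Layer Networks}\label{sec:nets}

For general batches, the error bounds so far assume some progress on the training set. We now remove this assumption for non-increasing losses, at the cost of a larger dimension. We arrange that \emph{no single update} helps an unseen example, a property that can then be applied to each neuron of a network.

Fix $N\geq4$. There is one coordinate $0$, and there are $N+1$ coordinates for each pair $k<l$ in $[N]$, so that $d=1+(N^3-N)/2$. In this section, let $z_k(0)=N$ for all $k$. On the coordinates of the pair $k<l$, let $z_k$ equal $1$, let $z_l$ equal $-1$, and let all other types equal $0$. As before, $x=yz_k$ for independent uniform $k$ and $y$, and $S$ is the set of training types. We have
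\begin{equation}\label{eq:gram2}
\|z_k\|_2^2=2N^2-1,\qquad \ip{z_k}{z_l}=N^2-N-1\geq\tfrac13(2N^2-1)\quad(k\neq l).
\end{equation}
After scaling to the unit ball, the margin along coordinate $0$ exceeds $1/\sqrt2$.

\begin{lemma}\label{lem:harm}
Suppose that $g_r=\sum_{k\in S}c_r^kz_k$ with all $c_r^k\geq0$ for $r\leq t$, and that $\epsilon_t=0$. Then $\ip{u_t}{z_l}\leq0$ for every unseen type $l$, with strict inequality unless $u_t=0$.
\end{lemma}

The reason is that a feature touched by one training type has a denominator no larger, relative to its scale, than a feature touched by all of them.

\begin{proof}
Let $c^k=(c^k_1,\dots,c^k_t)$ and $c=\sum_{k\in S}c^k$. Put $m^k=L_t(c^k)\geq0$, $m=L_t(c)=\sum_km^k$, and $\sigma=H_t(c)$. If $m=0$, every numerator in~\eqref{eq:update} vanishes and $u_t=0$. Suppose $m>0$. Coordinate $0$ has history $Nc$, so $\sigma>0$ because the run is well defined, and $u_t(0)=m/\sigma$.

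Let $j$ be a coordinate of a pair $\{k,l\}$. If $k\notin S$, its history is zero and $u_t(j)=0$. If $k\in S$, its history is $z_k(j)c^k$. Since $z_k(j)z_l(j)=-1$, and $H_t(c^k)\leq\sigma$ by~\eqref{eq:H},
\[
u_t(j)z_l(j)=-\frac{m^k}{H_t(c^k)}\leq-\frac{m^k}{\sigma}.
\]
These are all the coordinates on which $z_l$ is nonzero. Summing over them gives $\ip{u_t}{z_l}\leq Nm/\sigma-(N+1)m/\sigma<0$.
\end{proof}

Consider a network of any width $K$,
\[
f(x)=\sum_{a=1}^Kv_a\,\phi\big(\ip{w^a}{x}\big),
\]
with fixed nonzero output weights $v_a$. The output layer is also fixed in~\cite{Zou,Tang}. The activation $\phi$ is non-decreasing and positively homogeneous of degree $\nu\geq1$, and at a kink any non-negative value may serve as $\phi'$. This covers the ReLU, its powers, the leaky ReLU, and linear models. Each $w^a$ is trained by~\eqref{eq:update} from an arbitrary starting point $w^a_0$, using the negative batch gradients of $\ell(yf(x))$ with respect to $w^a$. The factors $\lambda_t$ are common to all neurons. Let $f_t$ be the network after $t$ steps, and let $\Lambda_t=\lambda_1\cdots\lambda_t$.

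\begin{theorem}\label{thm:nets}
Take the distribution of this section, any training set, and any non-increasing loss.
\begin{enumerate}
\item[(i)] In every undamped adaptive run, every example $(x,y)$ of an unseen type satisfies
\[
yf_t(x)\leq\Lambda_t^{\nu}\,yf_0(x)\qquad\text{for all }t.
\]
\item[(ii)] Let $\phi$ be the ReLU, and put $B=\max_k\sum_a|v_a|\,|\ip{w_0^a}{z_k}|$. In a non-adaptive run without weight decay, $f_t$ has zero test error whenever at least one training example of each label has margin greater than $4B$.
\end{enumerate}
\end{theorem}

\begin{proof}
The negative gradient of $\ell(y_if(x_i))$ with respect to $w^a$ is
\[
-\ell'(y_if(x_i))\,\phi'(\ip{w^a}{x_i})\,v_a\,y_ix_i.
\]
After multiplication by $\sign(v_a)$, every negative batch gradient of neuron $a$ is thus a non-negative combination of the vectors $z_k$, $k\in S$. Define $q_a(l)=\sign(v_a)\ip{w^a_t-\Lambda_tw^a_0}{z_l}$. For $x=yz_l$,
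\begin{equation}\label{eq:net}
yf_t(x)=\sum_ayv_a\,\phi\big(\Lambda_t\ip{w_0^a}{x}+\sign(yv_a)\,q_a(l)\big).
\end{equation}
Each summand is a non-decreasing function of $q_a(l)$.

For (i), negating a history negates the update, so Lemma~\ref{lem:harm} gives $\sign(v_a)\ip{u_r^a}{z_l}\leq0$ for all $r$ and all unseen $l$. The vector $w^a_t-\Lambda_tw^a_0$ is a non-negative combination of the updates $u^a_r$, so $q_a(l)\leq0$. Replacing every $q_a(l)$ by zero in~\eqref{eq:net} and using homogeneity proves the claim.

For (ii), $\Lambda_t=1$, and $\sign(v_a)(w^a_t-w^a_0)$ is a non-negative combination of the $z_k$. By~\eqref{eq:gram2}, $q_a(l)\geq q_a(k)/3\geq0$ for all types $k$ and $l$. Put $Q_y(l)=\sum_{a:\,yv_a>0}|v_a|\,q_a(l)$. The ReLU is $1$-Lipschitz, so removing the initial weights from~\eqref{eq:net} shows that
\begin{equation}\label{eq:Q}
|yf_t(yz_l)-Q_y(l)|\leq B\qquad\text{for all }y\text{ and }l.
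\end{equation}
If the training example $(yz_k,y)$ has margin greater than $4B$, then $Q_y(k)>3B$. Hence $Q_y(l)>B$ for all $l$, and every example with label $y$ is classified correctly.
\end{proof}

By part (i), an unseen example that is misclassified at the start stays misclassified. If $f_0=0$, the test error is at least $1-n/N$ at every iteration. For a linear model started at zero, this does not rely on how ties are counted, since Lemma~\ref{lem:harm} makes all unseen margins strictly negative whenever $w_t\neq0$. Now suppose that the initialization is random and independent of the sample, and that $f_0$ and $-f_0$ have the same law, as happens with random output signs. Each example then starts out misclassified with probability at least one half, so
\[
\E\Big[\inf_t\err(f_t)\Big]\geq\frac12\Big(1-\frac nN\Big).
\]
Even a stopping time chosen with knowledge of the test error gains at most $n/(2N)$ over guessing.

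In contrast, SGD meets the condition in part (ii) after finitely many steps under standard choices. Use the logistic loss, a constant step size, and a fixed batch size, and visit each example infinitely often. Suppose that for each label $y$, some training example $(yz_k,y)$ initially has a positive input to a neuron $a$ with $yv_a>0$. By~\eqref{eq:gram2}, all the quantities $q_a(l)$ are non-decreasing in time. So this neuron stays active on the example, and by~\eqref{eq:net} no margin ever decreases. While the margin of the example is at most $4B$, each visit raises $q_a(k)$ by at least a fixed positive amount. By~\eqref{eq:Q}, its margin must eventually exceed $4B$.

\section{Conclusion}

The separation found in~\cite{Wilson} does not depend on full batches, on the squared loss, or on poor choices of step size. Treating each coordinate without regard to its scale is enough to drive the test error close to one on a problem that SGD solves perfectly. Among the hyperparameters we considered, only the damping improves the worst case, and it must be of the order of the margin to recover the Euclidean guarantee. These are worst-case statements, and other distributions favor adaptive methods~\cite{Agarwal}. We do not know whether Theorem~\ref{thm:nets} needs cubic dimension, or whether it extends to networks in which all layers are trained. It would also be useful to know whether uniformly sampled batches can attain the rate in Theorem~\ref{thm:eps}.

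\appendix

\section{Details of the upper bound in Theorem~\ref{thm:eps}}\label{apx:upper}

We write the damped update as the gradient of a convex function, as in dual space preconditioning~\cite{Maddison,Ghane}. We then adapt the classical leave-one-out analysis of the maximum-margin classifier~\cite{Vapnik}.

\paragraph{The rule.}
For $\mu\in\R^d$, define
\[
\Psi(\mu)=\sum_j\Big(|\mu(j)|-\epsilon\log\big(1+|\mu(j)|/\epsilon\big)\Big),
\qquad\text{so that}\qquad
\nabla\Psi(\mu)(j)=\frac{\mu(j)}{|\mu(j)|+\epsilon}.
\]
The Hessian is diagonal with entries $\epsilon/(|\mu(j)|+\epsilon)^2\in(0,1/\epsilon]$. Hence $\Psi$ is strictly convex, and
\begin{equation}\label{eq:smooth}
\Psi(\mu+h)\leq\Psi(\mu)+\ip{\nabla\Psi(\mu)}{h}+\frac{\|h\|_2^2}{2\epsilon}.
\end{equation}
Put $\zeta_i=y_ix_i$, and let $\mu$ be the unique minimizer of $\Psi$ over the convex hull of the $\zeta_i$. Choose $p_1$ so that $\mu=\sum_ip_{1i}\zeta_i$. Since $\ell'(0)=-1$, we have $g_1=\mu$. The first iterate of both AdaGrad and Adam is then $\alpha_1w$, where $w=\nabla\Psi(\mu)$ and $\alpha_1>0$.

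\paragraph{Training error.}
Every point of the hull has inner product at least $\gamma$ with $w_\star$, so $\|\mu\|_2\geq\gamma$. First-order optimality gives, for every $i$,
\begin{equation}\label{eq:opt}
\ip{w}{\zeta_i}\geq\ip{w}{\mu}=\sum_j\frac{\mu(j)^2}{|\mu(j)|+\epsilon}\geq\frac{\|\mu\|_2^2}{\|\mu\|_2+\epsilon}\geq\frac{\gamma^2}{\gamma+\epsilon}=\frac1{\epsilon D_0},
\end{equation}
where $D_0=\gamma^{-2}+(\gamma\epsilon)^{-1}$ as before. Thus the training error is zero.

\paragraph{Test error.}
Now take $n+1$ independent examples, and define $\mu$ and $w$ from all of them. Let $\mu_{-i}$ and $w_{-i}$ be the same objects with example $i$ removed, and let $I=\{i:\ip{w_{-i}}{\zeta_i}\leq0\}$. By exchangeability, the expected test error on $n$ examples equals $\E|I|/(n+1)$. We show that $|I|\leq\min\{d,1+4D_0\}$, which is at most $5D$.

Write $\mu=\sum_ip_i\zeta_i$ for a probability vector $p$. Averaging the first inequality of~\eqref{eq:opt} with weights $p_i$ gives an equality. Hence
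\begin{equation}\label{eq:support}
\ip{w}{\zeta_i}=\ip{w}{\mu}\quad\text{whenever }p_i>0.
\end{equation}
Since $w\neq0$, these points lie in an affine hyperplane. By Carath\'eodory's theorem, we may choose $p$ with at most $d$ nonzero entries. If $p_i=0$, then $\mu$ lies in the hull of the other points, so $\mu_{-i}=\mu$ and $i\notin I$. Therefore $|I|\leq d$.

Next we show that $p_i\geq1/(1+4D_0)$ for every $i\in I$. We may assume $0<p_i<1$. Put $\theta=1/(4D_0)\leq1$. The point $\mu_{-i}+\theta(\zeta_i-\mu_{-i})$ lies in the full hull, whose diameter is at most $2$. Moreover $\ip{w_{-i}}{\zeta_i-\mu_{-i}}\leq-1/(\epsilon D_0)$, by the definition of $I$ and by~\eqref{eq:opt} for the reduced sample. So~\eqref{eq:smooth} gives
\[
\Psi(\mu)\leq\Psi(\mu_{-i})-\frac{\theta}{\epsilon D_0}+\frac{2\theta^2}{\epsilon}=\Psi(\mu_{-i})-\frac{2\theta^2}{\epsilon}.
\]
In the other direction, put $\rho=p_i/(1-p_i)$. The point $\mu+\rho(\mu-\zeta_i)=(\mu-p_i\zeta_i)/(1-p_i)$ lies in the hull of the reduced sample. By~\eqref{eq:smooth} and~\eqref{eq:support},
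\[
\Psi(\mu_{-i})\leq\Psi\big(\mu+\rho(\mu-\zeta_i)\big)\leq\Psi(\mu)+\frac{2\rho^2}{\epsilon}.
\]
The last two displays imply $\rho\geq\theta$, that is, $1/p_i=1+1/\rho\leq1+4D_0$. Since the $p_i$ sum to one, $|I|\leq1+4D_0$. This completes the proof of Theorem~\ref{thm:eps}(ii). \qed

\end{document}
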